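# Learning the Age-Optimal Update Rate with Asymptotically Minimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that sends status updates through a queue must choose its update rate, often without knowing the statistics of the queue. Inoue, Mandjes and Ravner proved that a stochastic gradient scheme built on the analytical form of the Age of Information (AoI) converges almost surely to the best rate. We determine what this learning costs. In their framework, for a smooth strongly convex objective and estimators with small bias, we show that a Newton version of the scheme has mean squared error $O(1/N)$ after $N$ packets and logarithmic stationary regret, with explicit constants. We then treat the FCFS M/GI/1 queue with either an unknown service-time distribution or hidden background traffic. Suppose that service times have a finite fourth moment, and that the admissible rates are stable and contain the optimum in their interior. Then the regret in the AoI actually incurred is at most $(c_*+o(1))\log N$ for an explicit $c_*$. This constant is locally minimax optimal among all policies that change the rate after deterministic batches whose sizes grow at least like $k^\beta$ for some $\beta>2$. When the service-time distribution is unknown, a second moment suffices for convergence, while the fourth is necessary for locally uniform logarithmic stationary regret. With a fourth moment, the $O(1/N)$ error bound persists when the stability region is unknown.

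## I. Introduction

The Age of Information is the time since the generation of the freshest packet available to a monitor [2]. When packets pass through a queue, both very low and very high update rates make the AoI large. The best rate can be computed for many queueing models [3], but it depends on statistics that the operator may have to learn while the system runs.

Inoue, Mandjes and Ravner [1] observed that the derivative of the mean AoI is often a known function of finitely many estimable quantities. They insert estimates of these quantities, computed from growing batches of packets, into a projected gradient recursion. Their main theorem states that the recursion converges almost surely to the optimal rate. It gives no rate of convergence and does not quantify the freshness lost during learning.

Quantitative results exist for related models. Tang et al. [4] obtain an optimality gap of order $(\log N)/N$, and show that this order is minimax, for a source with bounded delays that waits for each delivery, so that no queue forms. For pricing and capacity sizing in queues, Chen, Liu and Hong [5] prove regret $O(\log^2N)$. Li et al. [6] improve this to $O(\log N)$ by a Poisson-equation analysis, under an exponential contraction hypothesis. These results concern the order of the regret. We are not aware of an earlier determination of its optimal constant for the queueing models of [1].

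Several of our tools are classical. Estimating the gain of a stochastic approximation goes back to Venter [7]. Lai and Robbins [8] analyzed the logarithmic cost of such schemes under independent noise, and stochastic Newton methods with growing batches are studied in [9]. The van Trees inequality [10] was used to bound regret from below in, for example, [11]. For hidden traffic, a problem related to the probing methods of [12], [13], we use Le Cam's one-step estimator [14].

The queue creates three difficulties. Each change of rate causes a transient, whose cost must be small compared with $\log N$. The information that delays carry about hidden traffic depends on the policy. Finally, polynomial moments of the service time do not give exponential mixing.

Our contributions are as follows.

- We strengthen the main theorem of [1] (Theorem 1). Convergence holds under weaker hypotheses. Under additional curvature and bias conditions, a Newton step gives error and regret bounds with explicit constants.
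- We verify these conditions for the two FCFS models of [1], assuming a stable range of rates with an interior optimum and a finite fourth moment. There the bound holds for the AoI actually incurred, and the algorithm needs no step-size tuning or moment bounds (Propositions 3, 5 and 8).
- We prove a matching local minimax lower bound in both models, for policies with deterministic batches growing at least like $k^\beta$, $\beta>2$ (Theorem 10).
- We prove convergence with error $O(1/N)$, under a fourth moment, when the stability region is unknown (Proposition 9). In [1], safeguards for this situation were examined only numerically.

Section II describes the model. Section III presents the algorithm and the general theorem, and Section IV applies it to the examples. Section V establishes optimality, and Section VI concludes. Auxiliary proofs are in the appendices.

## II. Model, problem statement, leading examples

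### A. Information update system

Packet $i$ is generated at time $\alpha_i$ and received after a delay $D_i$. We put $G_i=\alpha_i-\alpha_{i-1}$. A packet is *informative* if no newer packet is received before it. The AoI at time $t$ is denoted by $A_t$.

Generation is controlled by a rate $\lambda\in\mathcal L=[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. It costs $\kappa(\lambda)$ per unit time, where $\kappa$ is known, nondecreasing and convex. Wherever second derivatives are used, we take $\kappa\in C^3$. The stationary objective is
$$q(\lambda)=\mathbb E_\lambda[A]+\kappa(\lambda),$$
with minimizer $\lambda_*$ and minimum $Q_*$. As in [1], $q'(\lambda)=g(\lambda;\theta_\lambda)+\kappa'(\lambda)$ for a known function $g$ and an unknown vector $\theta_\lambda$. We write $m(\lambda)$ for the mean time between informative packets.

### B. Problem statement

A *policy* uses deterministic batch sizes $n_1,n_2,\ldots$. Let $N_k=n_1+\dots+n_k$, and let $t_k$ be the reception time of the $N_k$-th informative packet, with $N_0=t_0=0$. Let $\mathcal F_k$ be generated by the timestamps of these packets and any external randomization, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. On $(t_{k-1},t_k]$ the policy applies an $\mathcal F_{k-1}$-measurable rate $\lambda_k\in\mathcal L$. We denote the rate at time $t$ by $\Lambda_t$.

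The *regret* and the *stationary regret* are
$$R_K=\mathbb E\int_0^{t_K}\big(A_t+\kappa(\Lambda_t)-Q_*\big)\,dt,\qquad \bar R_K=\sum_{k=1}^Kn_k\,\mathbb E\,\Gamma(\lambda_k),\tag{1}$$
where $\Gamma(\lambda)=m(\lambda)(q(\lambda)-Q_*)$. The first includes all transient effects. The second charges each batch its steady-state excess cost.

### C. Examples

We keep the numbering of [1]. The first two examples are FCFS single-server queues, started empty with $A_0=D_0=\alpha_0=0$. Tagged packets arrive with Poisson intensity $\Lambda_t$ and background packets with Poisson intensity $b$. Service times are i.i.d. copies of $H>0$, with law $F$, moments $h=\mathbb EH$ and $h_2=\mathbb EH^2$, and transform $f(x)=\mathbb Ee^{-xH}$.

- *Example 1: unknown service-time distribution.* Here $b=0$ and $F$ is unknown.
- *Example 2: hidden background traffic.* Here $F$ is known, $b>0$ is unknown, and background packets are not observed.
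- *Example 3: preemptive LCFS.* Packets are generated by a Poisson process, each new packet discards the one in service, and $F$ is unknown.

In Examples 1 and 2 we have $m(\lambda)=1/\lambda$. For $\rho=(\lambda+b)h<1$, the mean AoI is [1], [3]
$$\mathbb E_\lambda[A]=\frac{(\lambda+b)h_2}{2(1-\rho)}+h+\frac{bh}{\lambda}+\frac{1-\rho}{\lambda\zeta},\tag{2}$$
where $\zeta\in(0,1)$ solves $\zeta=f(\lambda+b-b\zeta)$. Except in Proposition 9, we assume in these two examples that
$$h_2<\infty,\qquad(\lambda_{\max}+b)h<1,\qquad\lambda_{\min}<\lambda_*<\lambda_{\max}.\tag{S}$$

The neighborhood $\mathcal U_r$ of a system consists of the laws $F'$ with $|dF'/dF-1|\le r$ in Example 1, and of the rates $b'$ with $|b'-b|\le r$ in Example 2. We take $r$ small enough that (S) holds on $\mathcal U_r$ with a uniform margin. Throughout, $C$ denotes a finite constant that does not depend on $k$. In Examples 1 and 2, all constants and $o(1)$ terms below can be chosen uniformly on $\mathcal U_r$.

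## III. Proposed method and its convergence

Let $s$ be a function with the same sign as $q'$. Let $\hat s_k$ be an $\mathcal F_k$-measurable estimate of $s(\lambda_k)$, with error $\varepsilon_k=\hat s_k-s(\lambda_k)$. With $\Pi_{\mathcal L}$ the projection onto $\mathcal L$, consider the recursion
$$\lambda_{k+1}=\Pi_{\mathcal L}\big[\lambda_k-\gamma_k\hat s_k\big].\tag{3}$$
The algorithm of [1] has $s=q'$. We propose, for a fixed $\beta>2$,
$$s=q'/q'',\qquad n_k=\lceil k^\beta\rceil,\qquad\gamma_k=n_k/N_k.\tag{4}$$
Then $\gamma_k$ is of order $1/k$, and $N_k=o(n_k^2)$.

**Assumption 1.**

(a) The function $s$ is continuous, and $(\lambda-\lambda_*)s(\lambda)>0$ for $\lambda\ne\lambda_*$.

(b) $\mathbb E_{k-1}\varepsilon_k^2\le\delta_k^2$ for a deterministic sequence $\delta_k\to0$.

(c) The steps are positive and deterministic, with $\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2\delta_k^2<\infty$.

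**Assumption 2.**

(a) On $\mathcal L$, $q''>0$ and both $q''$ and $m$ are Lipschitz. The point $\lambda_*$ is interior, and (4) is used.

(b) $|\varepsilon_k|\le C$, $\ \mathbb E\varepsilon_k^2\le C/n_k$, and $\mathbb E(\mathbb E_{k-1}\varepsilon_k)^2\le C/N_k$.

(c) $N_k\mathbb E(\mathbb E_{k-1}\varepsilon_k)^2\to0$, the variables $n_k\varepsilon_k^2$ are uniformly integrable, and $n_k\mathbb E(q''(\lambda_k)\varepsilon_k)^2\to\sigma^2$.

We write $\mu=q''(\lambda_*)$.

**Theorem 1.** *Consider the recursion (3).*

*(i) Under Assumption 1, $\lambda_k\to\lambda_*$ almost surely.*

*(ii) Under Assumption 2(a)–(b), $\lambda_k\to\lambda_*$ almost surely, $\mathbb E(\lambda_{k+1}-\lambda_*)^2=O(1/N_k)$, and $\bar R_K=O(\log N_K)$.*

*(iii) Under Assumption 2(a)–(c),*
$$\limsup_{k\to\infty}N_k\,\mathbb E(\lambda_{k+1}-\lambda_*)^2\le\frac{\sigma^2}{\mu^2},\qquad\limsup_{K\to\infty}\frac{\bar R_K}{\log N_K}\le c_*:=\frac{m(\lambda_*)\,\sigma^2}{2\mu}.$$

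*The bounds in (ii) and (iii) are uniform over any class of systems on which Assumption 2 holds uniformly.*

Part (i) contains the main theorem of [1], in which $s=q'$ and $\delta_k^2=C/n_k$. For steps of order $k^{-\alpha}$ and batches of order $k^\beta$, it allows $\alpha\in(0,1]$ and $\beta>\max\{0,1-2\alpha\}$, in place of $\alpha\in(1/2,1]$ and $\beta>2(1-\alpha)$. This part follows a standard line of argument [15]. The substance of the theorem lies in (ii) and (iii).

To prove those parts we track $q'(\lambda_k)$ instead of $\lambda_k-\lambda_*$. To first order, a Newton step multiplies the gradient by $1-\gamma_k$ everywhere in $\mathcal L$, so no localization is needed.

*Proof.* (i) Put $\varepsilon_k^\circ=\varepsilon_k-\mathbb E_{k-1}\varepsilon_k$. The series $\sum\gamma_k\varepsilon_k^\circ$ is an $L^2$-bounded martingale and converges almost surely. Fix a path on which it converges, and fix $\eta>0$. Choose $a>0$ such that $s\ge2a$ on $\mathcal L\cap[\lambda_*+\eta,\infty)$. For all large $k$ we have $\delta_k\le a$, $|\lambda_{k+1}-\lambda_k|\le\eta$, and $\sup_{l\ge k}|\sum_{j=k}^l\gamma_j\varepsilon_j^\circ|\le\eta$.

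As long as two consecutive iterates exceed $\lambda_*+\eta$,
$$\lambda_{k+1}\le\lambda_k-a\gamma_k-\gamma_k\varepsilon_k^\circ .$$
Since $\sum\gamma_k=\infty$, every excursion above $\lambda_*+\eta$ ends. Every late excursion starts below $\lambda_*+2\eta$ and hence stays below $\lambda_*+3\eta$. Thus $\limsup\lambda_k\le\lambda_*$. The other direction is symmetric.

(ii) Extend $q$ to $\mathbb R$ by keeping $q''$ constant on each side of $\mathcal L$. Define
$$x_k=q'(\lambda_k),\qquad u_k=q''(\lambda_k)\varepsilon_k,\qquad y_k=q'(\lambda_k-\gamma_k\hat s_k).$$
These variables are bounded. Because $q'$ is increasing and vanishes in $\mathcal L$, we have $|x_{k+1}|\le|y_k|$. Taylor's formula gives
$$y_k=(1-\gamma_k)x_k-\gamma_k(u_k+z_k),\qquad|z_k|\le C\gamma_k(x_k^2+u_k^2).\tag{5}$$
The three sequences
$$v_k=n_k\mathbb Eu_k^2,\qquad w_k=N_k\mathbb E(\mathbb E_{k-1}u_k)^2,\qquad T_k=n_k\mathbb E[|x_k|u_k^2]$$
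are bounded by Assumption 2(b). For $\eta\in(0,1/2)$ we have
$$2|\mathbb E[x_ku_k]|\le\eta\,\mathbb Ex_k^2+\frac{w_k}{\eta N_k},\qquad|x_kz_k|\le C\gamma_k(x_k^2+|x_k|u_k^2),$$
and $(u_k+z_k)^2\le u_k^2+C\gamma_k(x_k^2+u_k^2)$. Square (5) and use $\gamma_k/n_k=1/N_k$. For large $k$,
$$\mathbb Ex_{k+1}^2\le\big(1-(2-2\eta)\gamma_k\big)\mathbb Ex_k^2+\frac{\gamma_k}{N_k}\Big(v_k+\frac{w_k}\eta+CT_k+C\gamma_k\Big).\tag{6}$$

Set $a_k=N_{k-1}\mathbb Ex_k^2$. We have $N_{k-1}=(1-\gamma_k)N_k$ and $1-(2-2\eta)\gamma_k\le(1-\gamma_k)(1-(1-2\eta)\gamma_k)$. Hence
$$a_{k+1}\le\big(1-(1-2\eta)\gamma_k\big)a_k+\gamma_k\Big(v_k+\frac{w_k}\eta+CT_k+C\gamma_k\Big).$$
Since $\sum\gamma_k=\infty$, it follows that
$$\limsup a_k\le\frac{\limsup\,(v_k+w_k/\eta+CT_k)}{1-2\eta}<\infty.\tag{7}$$
Now $|\lambda_k-\lambda_*|\le C|x_k|$ and $\Gamma(\lambda_k)\le Cx_k^2$. Moreover, $\sum1/N_k<\infty$ and $\sum_{k=2}^Kn_k/N_{k-1}\sim\log N_K$. These facts give all three claims.

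(iii) We now have $w_k\to0$ and $v_k\to\sigma^2$. For every $L$,
$$T_k\le L\,\mathbb E|x_k|+C\,\mathbb E[n_ku_k^2;\,n_ku_k^2>L],$$
so $T_k\to0$ by (ii) and uniform integrability. Letting $\eta\downarrow0$ in (7) yields $\limsup a_k\le\sigma^2$.

We also need a higher moment. With $\xi_k=u_k+z_k$, equation (5) gives
$$y_k^4\le(1-\gamma_k)^4x_k^4-4\gamma_k(1-\gamma_k)^3x_k^3\xi_k+C\gamma_k^2x_k^2\xi_k^2+C\gamma_k^4\xi_k^4 .$$
By boundedness and $\mathbb Ex_k^2\le C/N_k$,
$$|\mathbb E[x_k^3\xi_k]|\le C\frac{\sqrt{w_k}+\gamma_k+T_k}{N_k},\qquad\gamma_k\mathbb E[x_k^2\xi_k^2]\le C\frac{T_k+\gamma_k}{N_k},\qquad\gamma_k^3\mathbb E\xi_k^4\le C\frac{\gamma_k^2}{N_k}.$$
Therefore $N_k\mathbb Ex_{k+1}^4\le(1-\gamma_k)N_{k-1}\mathbb Ex_k^4+o(\gamma_k)$. This gives $\mathbb Ex_k^4=o(1/N_k)$, and Cauchy–Schwarz gives $\mathbb E|x_k|^3=o(1/N_k)$. The claims follow from
$$(\lambda_k-\lambda_*)^2=\frac{x_k^2}{\mu^2}+O(|x_k|^3),\qquad\Gamma(\lambda_k)=\frac{m(\lambda_*)x_k^2}{2\mu}+O(|x_k|^3).$$

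Every estimate above depends only on the constants and rates of convergence in Assumption 2, which proves the uniformity. ∎

## IV. Application of the framework to Examples 1–3

### A. Common properties of the FCFS models

Let $\mathcal G_i$ be generated by $(G_j,D_j)_{j\le i}$ and the external randomization, so that $\mathcal F_k=\mathcal G_{N_k}$. Decisions taken before $\alpha_i$ use only packets with index below $i$, and $D_{i-1}$ is the workload just after $\alpha_{i-1}$. Consequently, under every policy:

**(P1)** Given $\mathcal G_{i-1}$, the gap $G_i$ has a hazard rate with values in $\mathcal L$, which is determined by the policy and $\mathcal G_{i-1}$.

**(P2)** Given $\mathcal G_{i-1}$ and $G_i$, the delay $D_i$ is distributed as an independent service time plus the workload at time $G_i$ of the background queue started from $D_{i-1}$.

The first lemma supplies a known level at which estimates of $s=q'/q''$ can be clipped. Its proof is in Appendix A.

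**Lemma 2.** *In Examples 1 and 2, suppose that $h_2<\infty$. At every stable rate $\lambda$ we have $q''(\lambda)\ge1/(4\lambda^3)$. If $\lambda_*\in\mathcal L$ is a stable rate with $q'(\lambda_*)=0$, then $\lambda_*<0.7\,(1/h-b)$, and every stable $\lambda\in\mathcal L$ satisfies*
$$|s(\lambda)|\le B-1,\qquad B:=1+\lambda_{\max}+4\lambda_{\max}^3\big(\mathrm e/\lambda_{\min}^2+\kappa'(\lambda_{\max})\big).$$

In particular, (S) and (4) imply Assumption 2(a). The next result shows that transients affect neither the order nor the constant of the regret. Its proof, in Appendix B, solves the Poisson equation of the AoI process explicitly.

**Proposition 3.** *In Examples 1 and 2, assume (S) and $\mathbb EH^4<\infty$. Suppose that $\inf_kn_k/k^\beta>0$ for some $\beta>2$. For every $\eta>0$ there is a constant $C_\eta$ such that, for every policy with these batch sizes and every $K$,*
$$|R_K-\bar R_K|\le\eta\bar R_K+C_\eta .$$

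### B. Example 1: unknown service-time distribution

We first record a delta-method lemma, proved in Appendix A.

**Lemma 4.** *Let Assumption 2(a) hold. Suppose that, given $\mathcal F_{k-1}$, batch $k$ supplies $n_k$ i.i.d. copies of a vector $Z(\lambda_k)$ with mean $\theta_{\lambda_k}$. Let $\hat\theta_k$ be their average. Suppose that $\hat s_k$ is bounded, and equals $s(\lambda_k;\hat\theta_k)$ when $|\hat\theta_k-\theta_{\lambda_k}|\le r_0$, for a fixed $r_0>0$. Here $s(\lambda;\theta_\lambda)=s(\lambda)$, and $s(\lambda;\cdot)$ has first and second derivatives that are bounded on this ball, uniformly in $\lambda$.*

*(a) If $\{|Z(\lambda)|\}_{\lambda\in\mathcal L}$ is uniformly integrable, then Assumption 1 holds.*

*(b) If $\{|Z(\lambda)|^2\}_{\lambda\in\mathcal L}$ is uniformly integrable and $\sigma^2(\lambda)=q''(\lambda)^2\operatorname{Var}(\nabla_\theta s(\lambda;\theta_\lambda)\cdot Z(\lambda))$ is continuous, then Assumption 2 holds with $\sigma^2=\sigma^2(\lambda_*)$.*

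As noted in [1], the service times in Example 1 can be recovered as $H_i=D_i-(D_{i-1}-G_i)^+$. By (2), $s(\lambda)$ is a rational function of the mean $\theta_\lambda$ of
$$Z(\lambda)=\big(H,\ H^2,\ e^{-\lambda H},\ -He^{-\lambda H},\ H^2e^{-\lambda H}\big).$$
We let $\hat s_k$ be the value of $q'/q''$ at $\lambda_k$ for the empirical service-time distribution of batch $k$, clipped to $[-B,B]$. If $\lambda_k$ is unstable for that distribution, we set $\hat s_k=B$.

Define $\Psi(H)=\nabla_\theta g(\lambda_*;\theta_{\lambda_*})\cdot Z(\lambda_*)$. From (2),
$$\Psi(H)=\frac{H^2}{2(1-\lambda_*h)^2}+O(1+H).\tag{8}$$

**Proposition 5.** *In Example 1, under (S), the algorithm (3)–(4) converges almost surely to $\lambda_*$. If in addition $\mathbb EH^4<\infty$, then Theorem 1(iii) applies with $\sigma^2=\operatorname{Var}\Psi(H)$, and*
$$R_K\le(c_*+o(1))\log N_K,\qquad c_*=\frac{\operatorname{Var}\Psi(H)}{2\mu\lambda_*}.$$

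*Proof.* The service times in batch $k$ are i.i.d. and independent of $\mathcal F_{k-1}$. By (S) and Lemma 2, on a fixed ball around $\theta_\lambda$ all denominators of $s(\lambda;\cdot)$ stay away from zero and the clipping is inactive. Since $|Z(\lambda)|\le C(1+H^2)$, Lemma 4(a) applies when $h_2<\infty$, and Lemma 4(b) applies when $\mathbb EH^4<\infty$. At $\lambda_*$ we have $q''\nabla_\theta s=\nabla_\theta g$, because $q'(\lambda_*)=0$. Theorem 1 and Proposition 3 complete the proof. ∎

The convergence result of [1] for this example requires a fourth moment and a known bound on $h_2$. Proposition 5 needs neither for convergence, and $h_2<\infty$ is necessary for (2) to be finite.

### C. Example 2: hidden background traffic

Let $M$ be the number of background arrivals during the gap $G_i$. Given $(D_{i-1},G_i)=(d,x)$, this number is Poisson with mean $bx$. Given also $M$, the law of $D_i$ does not depend on $b$. The transition law in (P2) is therefore a Poisson mixture. Its score and Fisher information are
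$$S_b(d,x,y)=\frac{\mathbb E_b[M\mid d,x,D_i=y]}b-x,\qquad J_b(d,x)=\mathbb E_b[S_b^2\mid d,x]\le\frac xb .$$
Put $I(b,\lambda)=\mathbb EJ_b(D,G)$. Here $D$ is the stationary delay at total arrival rate $\lambda+b$, and $G$ is an independent exponential variable with rate $\lambda$. All these functions are determined by the known law $F$.

Let $\vartheta=\lambda_{\min}/8$, so that (P1) gives $\mathbb E[e^{4\vartheta G_i}\mid\mathcal G_{i-1}]\le2$. Let $\bar J_k$ be the average of $J_b(D_{i-1},G_i)$ over batch $k$. The next two lemmas are proved in Appendix C.

**Lemma 6.** *The function $I$ is continuous and positive for $b,\lambda>0$ with $(\lambda+b)h<1$. There is $r_0>0$ such that, for $\delta=b'-b$ with $|\delta|\le r_0$,*
$$\mathbb E_b[S_{b'}^4\mid d,x]\le Ce^{\vartheta x},\qquad\mathbb E_b[(S_{b'}-S_b)^2\mid d,x]\le C\delta^2e^{\vartheta x},$$
$$\big|\mathbb E_b[S_{b'}\mid d,x]+\delta J_b(d,x)\big|\le C\delta^2e^{\vartheta x}.$$

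**Lemma 7.** *Assume (S) and $\mathbb EH^4<\infty$. For every $\eta>0$ there is $C_\eta$ such that, for every policy, every $k$ and every $\lambda\in\mathcal L$,*
$$\mathbb E|\bar J_k-I(b,\lambda)|\le\eta+C_\eta\big(n_k^{-1}+\mathbb E|\lambda_k-\lambda|\big).$$

The estimator has two stages. Let $\chi_i=\mathbf 1\{G_i\le D_{i-1}\}$; when $\chi_i=1$, the server is busy throughout the gap. A pilot estimate is formed from all earlier batches and then corrected using the current batch:
$$\tilde b_k=\frac{\sum_{i\le N_{k-1}}\chi_i(D_i-D_{i-1}+G_i-h)}{h\sum_{i\le N_{k-1}}\chi_iG_i},\qquad\hat b_k=\tilde b_k+\frac{\sum_{i=N_{k-1}+1}^{N_k}S_{\tilde b_k}(D_{i-1},G_i,D_i)}{n_k\,I(\tilde b_k,\lambda_k)}.$$
Let $\hat s_k$ be the value of $q'/q''$ at $\lambda_k$ for background rate $\hat b_k$, clipped to $[-B,B]$. Set $\hat s_k=0$ if either estimate is undefined, is nonpositive, or makes $\lambda_k$ unstable.

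**Proposition 8.** *In Example 2, assume (S) and $\mathbb EH^4<\infty$. Then Assumption 2 holds with $\sigma^2=(\partial_bq'(\lambda_*))^2/I(b,\lambda_*)$, and*
$$R_K\le(c_*+o(1))\log N_K,\qquad c_*=\frac{(\partial_bq'(\lambda_*))^2}{2\mu\lambda_*\,I(b,\lambda_*)}.$$

*Proof.* We use repeatedly that a sum of $n$ martingale differences with bounded fourth moments has fourth moment $O(n^2)$, by Burkholder's inequality.

*Step 1: the pilot.* By (P1) and (P2), the variables $\chi_i(D_i-D_{i-1}+G_i-h-bhG_i)$ are martingale differences with bounded fourth moments. Choose $a>0$ with $\mathbb P(H>a)>0$. Since $D_{i-1}\ge H_{i-1}$,
$$\mathbb E[\chi_iG_i\mid\mathcal G_{i-2}]\ge a':=\mathbb P(H>a)\int_0^ax\,\lambda_{\min}e^{-\lambda_{\max}x}\,dx>0 .$$
Centering the terms with even $i$ and applying Markov's inequality gives $\mathbb P(\sum_{i\le N}\chi_iG_i<a'N/4)=O(N^{-2})$.

Put $\delta=\tilde b_k-b$, and let $\mathcal E_k\in\mathcal F_{k-1}$ be the event that $\tilde b_k$ is defined and $|\delta|\le r_0$. Here $r_0$ is reduced if necessary so that $r_0<b$ and $(\lambda_{\max}+b+r_0)h<1$. The two martingale bounds yield
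$$\mathbb P(\mathcal E_k^c)+\mathbb E[\delta^4;\mathcal E_k]=O(N_k^{-2}).\tag{9}$$
Since $\varepsilon_k$ is bounded, $\mathcal E_k^c$ contributes only $O(N_k^{-2})$ to the moments in Assumption 2. In the remaining steps, all expectations are restricted to $\mathcal E_k$.

*Step 2: Assumption 2(b).* The quantity $\hat I=I(\tilde b_k,\lambda_k)$ is bounded above and away from zero. Let $\bar S_k$ be the batch average of $S_{\tilde b_k}-\mathbb E[S_{\tilde b_k}\mid\mathcal G_{i-1},G_i]$. Lemma 6 gives
$$\Delta:=\hat b_k-b=\frac{\bar S_k}{\hat I}+\delta\Big(1-\frac{\bar J_k}{\hat I}\Big)+\varrho,\qquad|\varrho|\le\frac{C\delta^2}{n_k}\sum_ie^{\vartheta G_i}.\tag{10}$$
We have $\mathbb E_{k-1}\bar S_k=0$ and $\mathbb E_{k-1}\bar S_k^4\le C/n_k^2$. Each conditional moment of $\bar J_k$ is bounded, because $J_b(d,x)\le x/b$. Thus (9) implies
$$\mathbb E\Delta^4\le C/n_k^2,\qquad\mathbb E(\Delta-\bar S_k/\hat I)^2\le C/N_k.$$
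The function $s$ is smooth in $b$ and $\hat s_k$ is bounded, so $|\varepsilon_k|\le C|\Delta|$ and
$$\varepsilon_k=\partial_bs(\lambda_k)\,\Delta+O(\Delta^2).\tag{11}$$
It follows that $\mathbb E\varepsilon_k^4\le C/n_k^2$ and $\mathbb E(\mathbb E_{k-1}\varepsilon_k)^2\le C/N_k$. This proves Assumption 2(b) and the uniform integrability in 2(c).

*Step 3: Assumption 2(c).* Theorem 1(ii) now gives $\lambda_k\to\lambda_*$ in $L^2$. By Lemmas 6 and 7, both $\bar J_k$ and $\hat I$ tend to $I(b,\lambda_*)$ in probability. The eighth moments of $1-\bar J_k/\hat I$ are bounded, so this variable tends to zero in $L^4$. By (9), (10) and Cauchy–Schwarz,
$$\mathbb E(\Delta-\bar S_k/\hat I)^2=o(1/N_k).$$
Together with (11) and $n_k^{-2}=o(1/N_k)$, this is the bias condition.

Lemma 6 also gives $n_k\mathbb E_{k-1}\bar S_k^2=\mathbb E_{k-1}\bar J_k+O(|\delta|)$. Hence
$$n_k\mathbb E(q''(\lambda_k)\varepsilon_k)^2\to\frac{(\mu\,\partial_bs(\lambda_*))^2}{I(b,\lambda_*)}=\sigma^2.$$
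Theorem 1 and Proposition 3 give the regret bound. ∎

### D. Example 3: preemptive LCFS

The system is empty after each reception. Given $\mathcal F_{k-1}$, the pairs $(Y,D)$ of inter-reception times and delays in batch $k$ are therefore i.i.d. We have $\mathbb EY=1/(\lambda f(\lambda))=\mathbb E_\lambda[A]$, see [3], and $D$ has law $e^{-\lambda x}F(dx)/f(\lambda)$. Differentiation gives
$$q'=\mathbb EY\Big(\mathbb ED-\frac1\lambda\Big)+\kappa',\qquad q''=\mathbb EY\Big[\Big(\mathbb ED-\frac1\lambda\Big)^2+\frac1{\lambda^2}-\operatorname{Var}D\Big]+\kappa''.$$
The variable $Y\ge D$ is bounded by a sum of exponential gaps with a geometrically distributed number of terms. Its moments are thus bounded on $\mathcal L$.

Suppose that $q''>0$ on $\mathcal L$, that $\lambda_*$ is interior, and that a clipping level above $\max|s|$ is known. Then Lemma 4(b) applies with $Z=(Y,D,D^2)$, and Theorem 1(iii) holds with no moment condition on $H$. We do not claim that its constant is optimal in this example.

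### E. Unknown stability region

We return to Examples 1 and 2 and allow $\lambda_{\max}$ to exceed the capacity $\lambda_c=1/h-b$. In Example 1, let $\hat\lambda_{c,k}$ be the reciprocal of the mean of the first $N_k$ service times. In Example 2, let $\hat\lambda_{c,k}=1/h-\tilde b_{k+1}$, or zero if this is undefined. In (3), replace $\Pi_{\mathcal L}$ by the projection onto
$$\big[\lambda_{\min},\ \Pi_{\mathcal L}[0.8\,\hat\lambda_{c,k}]\big].$$

**Proposition 9.** *In Examples 1 and 2, suppose that $\mathbb EH^4<\infty$ and that the minimizer $\lambda_*$ of $q$ on $(0,\lambda_c)$ lies in $(\lambda_{\min},\lambda_{\max})$. Then the modified algorithm satisfies $\lambda_k\to\lambda_*$ almost surely and $\mathbb E(\lambda_{k+1}-\lambda_*)^2=O(1/N_k)$.*

*Proof.* By Markov's inequality for the fourth moment in Example 1, and by (9) in Example 2, we have $|\hat\lambda_{c,k}/\lambda_c-1|\le1/8$ except with probability $O(N_k^{-2})$. Neither bound uses stability. On this event, Lemma 2 shows that the projection interval contains $\lambda_*$ and is contained in $\mathcal L'=[\lambda_{\min},\min\{\lambda_{\max},0.9\lambda_c\}]$.

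Extend $q$ from $\mathcal L'$ as in the proof of Theorem 1, and define $s$ and $\varepsilon_k$ using this extension. The event $\{\lambda_k\notin\mathcal L'\}$ belongs to $\mathcal F_{k-1}$ and has probability $O(N_k^{-2})$. On its complement, our proofs of Assumption 2(b) remain valid: they use only (P1), (P2) and stability at the current rate, and not the state of the queue. So Assumption 2(b) holds.

The inequality $|x_{k+1}|\le|y_k|$ fails only with probability $O(N_k^{-2})$. This adds a term $O(N_k^{-2})=o(\gamma_k/N_k)$ to (6), and (7) follows as before. ∎

## V. Optimality of the regret constant

Let $c_*$ be the constant of Proposition 5 or 8. By (8), in Example 1 we have $c_*=\infty$ exactly when $\mathbb EH^4=\infty$. The policies in the next theorem may be designed with full knowledge of the center of $\mathcal U_r$.

**Theorem 10.** *Assume (S), and in Example 2 also $\mathbb EH^4<\infty$. In both FCFS examples:*

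*(i) For every policy with $n_k\to\infty$ and every small $r>0$,*
$$\liminf_{K\to\infty}\ \sup_{\mathcal U_r}\frac{\bar R_K}{\log N_K}\ge c_*.$$

*(ii) If $\mathbb EH^4<\infty$ and $\inf_kn_k/k^\beta>0$ for some $\beta>2$, the same bound holds for $R_K$.*

*(iii) If $\mathbb EH^4<\infty$, the algorithms of Sections IV-B and IV-C satisfy*
$$\lim_{r\downarrow0}\ \limsup_{K\to\infty}\ \sup_{\mathcal U_r}\frac{R_K}{\log N_K}=c_*.$$

We use the van Trees inequality in the following form [10]. Consider a dominated family of densities that are absolutely continuous in $t\in[-\tau,\tau]$, with mean-zero score and Fisher information $\mathcal I(t)$. Let $\pi$ be a $C^1$ density that vanishes at $\pm\tau$ and has $\mathcal I_\pi=\int(\pi')^2/\pi<\infty$. For every $C^1$ function $\psi$ and every estimator $T$,
$$\int\mathbb E_t(T-\psi(t))^2\,\pi(t)\,dt\ge\frac{(\int\psi'\pi)^2}{\mathcal I_\pi+\int\mathcal I\,\pi}.$$

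In Example 2 a policy can change the information it receives by operating away from $\lambda_*$. The proof bounds this extra information by the regret paid for it.

*Proof.* (i) We choose a one-parameter family inside $\mathcal U_r$. In Example 1, take $dF_t=(1+tS)\,dF$ with $S=S(H)$ bounded and centered, and put $I_0=\mathbb ES^2$ and $\dot g=\mathbb E[\Psi S]$. In Example 2, take background rate $b+t$, and put $I_0=I(b,\lambda_*)$ and $\dot g=\partial_bq'(\lambda_*)$. By the implicit function theorem, the optimal rate $\lambda_*(t)$ is $C^1$ near zero, with $\lambda_*'(0)=-\dot g/\mu$.

Fix a small $\eta>0$. Choose a short interval $\mathcal J\subset\mathcal L$ around $\lambda_*$, and then $\tau>0$, so that for $|t|\le\tau$ we have $\lambda_*(t)\in\mathcal J$, $|\lambda_*'(t)-\lambda_*'(0)|\le\eta$, and
$$\Gamma_t(\lambda)\ge\Big(\frac\mu{2\lambda_*}-\eta\Big)(\lambda-\lambda_*(t))^2,\qquad\lambda\in\mathcal J.$$
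By convexity of $q_t$, the function $\Gamma_t(\lambda)=(q_t(\lambda)-\min q_t)/\lambda$ is monotone on each side of $\lambda_*(t)$. Hence $\Gamma_t(\lambda_k)\ge\Gamma_t(\Pi_{\mathcal J}\lambda_k)$.

Let $\mathcal I_k(t)$ be the Fisher information in $\mathcal F_{k-1}$. By (P1), the likelihood factors of the gaps do not depend on $t$. By (P2), the scores of the delays are martingale differences. In Example 1 this gives $\mathcal I_k(t)=N_{k-1}\mathbb E[S^2/(1+tS)]$. In Example 2 it gives $\mathcal I_k(t)=\sum_{j<k}n_j\mathbb E_t\bar J_j$.

In the latter case, apply Lemma 7 with $\lambda=\lambda_*(t)$. Lemma 2 gives $C_\eta|\lambda_j-\lambda_*(t)|\le\eta+C\,\Gamma_t(\lambda_j)$, and $n_k\to\infty$ gives $C_\eta(k-1)\le\eta N_{k-1}+C$. After reducing $\tau$, we obtain in both examples
$$\mathcal I_k(t)\le(I_0+4\eta)N_{k-1}+C\big(1+\bar R_K(t)\big),\qquad k\le K.$$

Fix a prior $\pi$ as above and put $\mathcal R_K=\int\bar R_K(t)\pi(t)\,dt$. Apply the van Trees inequality to each estimator $\Pi_{\mathcal J}\lambda_k$ and sum over $k$. With
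$$c_\eta=\Big(\frac\mu{2\lambda_*}-\eta\Big)\frac{\big((|\dot g|/\mu-\eta)^+\big)^2}{I_0+4\eta},$$
this yields
$$\mathcal R_K\ge c_\eta\sum_{k=1}^K\frac{n_k}{N_{k-1}+C(1+\mathcal R_K)}\ge c_\eta\log\Big(1+\frac{N_K}{C(1+\mathcal R_K)}\Big).$$
Whenever $\mathcal R_K\le c_\eta\log N_K$, the last logarithm is at least $\log N_K-O(\log\log N_K)$. Thus $\liminf\mathcal R_K/\log N_K\ge c_\eta$. Letting $\eta\downarrow0$ gives the lower bound $\dot g^2/(2\mu\lambda_*I_0)$.

In Example 2 this equals $c_*$. In Example 1 we may assume $\operatorname{Var}\Psi>0$. Let $\Psi_L$ be $\Psi$ clipped to $[-L,L]$, and take $S=\Psi_L-\mathbb E\Psi_L$. Both $\Psi_L$ and $\Psi-\Psi_L$ are nondecreasing functions of $\Psi$, so their covariance is nonnegative. Therefore $\dot g^2/I_0\ge\operatorname{Var}\Psi_L$. As $L\to\infty$, this tends to $\operatorname{Var}\Psi$, finite or not.

(ii) Combine (i) with Proposition 3, whose constants are uniform on $\mathcal U_r$.

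(iii) The bounds of Propositions 5 and 8 are uniform on $\mathcal U_r$. The supremum of their constants over $\mathcal U_r$ tends to $c_*$ as $r\downarrow0$. Part (ii) gives the reverse inequality. ∎

*Remark.* In Example 1, $\Psi$ is analytic and tends to infinity, so $c_*>0$ unless $H$ has finite support. For unit-mean exponential service and $\kappa=0$, direct evaluation gives $\lambda_*\approx0.531$, $\mu\approx32.7$ and $\operatorname{Var}\Psi\approx324$. The optimal regret is then about $9.3\log N$.

## VI. Discussion and concluding remarks

The analytical structure exploited in [1] supports much more than consistency. Applied also to the curvature, it yields an algorithm that pays, to first order, the least possible price for not knowing the system in both FCFS models, under the conditions of Theorem 10. In Example 1 the moment thresholds are exact. Two moments suffice for convergence, and four are necessary and sufficient for locally uniform logarithmic stationary regret.

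Several questions remain open.

- Our benchmark is the best constant Poisson rate. Control that reacts to the queue after every packet is a different problem.
- When the stability region is unknown, we bound the error of the iterates but not the regret.
- In Example 2 we assume four moments, whereas the convergence result of [1] assumes two. The score must also be evaluated numerically, and we have not studied the cost of doing so.
- For the generate-at-will system (Example 4 of [1]), $q''$ involves the service-time density, and we have not verified Assumption 2.

## Appendix A. Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* We refine the convexity argument of [1]. Write $q=\psi+bh/\lambda+\phi+\kappa$, where $\psi$ consists of the first two terms of (2) and $\phi=(1-\rho)/(\lambda\zeta)$. Then
$$\psi'=\frac{h_2}{2(1-\rho)^2},\qquad\psi''=\frac{hh_2}{(1-\rho)^3}.$$

We have $\zeta=\mathbb Ee^{-\lambda P}$, where $P$ is a busy period of the background queue (so $P=H$ if $b=0$). Its mean satisfies $\lambda\mathbb EP=\lambda h/(1-bh)<1$. It is shown in [1, Appendix A] that every $Y\ge0$ with $\mathbb EY\le1$ satisfies $\mathbb E[Y^je^{-Y}]\le\mathbb Ee^{-Y}$ for $j=1,2$. With $\nu=\zeta'/\zeta$, this gives $-1/\lambda\le\nu\le0$ and $\zeta''/\zeta\le1/\lambda^2$. Jensen's inequality gives $1/\mathrm e\le\zeta\le1$.

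Differentiation yields
$$\phi'=-\frac1{\lambda\zeta}\Big[\frac{1-bh}\lambda+(1-\rho)\nu\Big],$$
$$\frac{\phi''}\phi=\frac{2h}{1-\rho}\Big(\frac1\lambda+\nu\Big)+\Big(\frac1\lambda+\nu\Big)^2+\nu^2+\frac1{\lambda^2}-\frac{\zeta''}\zeta\ge\frac1{2\lambda^2}.$$
Consequently
$$-\frac{\mathrm e}{\lambda^2}\le\phi'-\frac{bh}{\lambda^2}\le0,\qquad\lambda^3q''\ge\frac{1-\rho}2+2bh+\Big(\frac{\lambda h}{1-\rho}\Big)^3.\tag{12}$$
The last sum is at least $1/4$ if $\rho\le1/2$ or $bh\ge1/8$. Otherwise its final term exceeds $(3/4)^3>1/4$.

For $\lambda\le\lambda_*$, (12) gives $-\mathrm e/\lambda^2\le q'(\lambda)\le0$. For $\lambda\ge\lambda_*$, (12) and the monotonicity of $\psi''$ give
$$0\le q'(\lambda)-q'(\lambda_*)\le(\lambda-\lambda_*)\psi''(\lambda)+\mathrm e/\lambda_*^2+\kappa'(\lambda).$$
Dividing by $q''\ge\max\{\psi'',1/(4\lambda^3)\}$ proves the bound on $s$.

Finally, $q'(\lambda_*)=0$ implies $\psi'(\lambda_*)\le\mathrm e/\lambda_*^2$. Since $h_2\ge h^2$, this gives $\lambda_*\le\sqrt{2\mathrm e}\,(1/h-b-\lambda_*)$. The claim follows from $\sqrt{2\mathrm e}/(1+\sqrt{2\mathrm e})<0.7$. ∎

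*Proof of Lemma 4.* Let $\Delta=\hat\theta_k-\theta_{\lambda_k}$ and $\varrho=\varepsilon_k-\nabla_\theta s\cdot\Delta$. Taylor's formula on the ball, and boundedness of $\hat s_k$ outside it, give
$$|\varepsilon_k|\le C\min\{1,|\Delta|\},\qquad|\varrho|\le C\min\{|\Delta|,|\Delta|^2\}.$$
Write $\Delta=\Delta'+\Delta''$, where the two terms are the centered averages of $Z\mathbf 1\{|Z|\le L\}$ and $Z\mathbf 1\{|Z|>L\}$. Then $\mathbb E_{k-1}|\Delta'|^4\le CL^4/n_k^2$.

(a) We have $\mathbb E_{k-1}\varepsilon_k^2\le C\,\mathbb E_{k-1}|\Delta|\le CL/\sqrt{n_k}+C\sup_\lambda\mathbb E[|Z|;|Z|>L]$. Taking $L=n_k^{1/4}$ gives a deterministic bound that tends to zero. The other parts of Assumption 1 follow from Assumption 2(a).

(b) We have $\mathbb E_{k-1}\varepsilon_k^2\le C/n_k$ and $|\mathbb E_{k-1}\varepsilon_k|\le\mathbb E_{k-1}|\varrho|\le C/n_k$. This gives Assumption 2(b) and the bias condition in 2(c).

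The bound $n_k\mathbb E|\Delta''|^2\le\sup_\lambda\mathbb E[|Z|^2;|Z|>L]$ is small for large $L$, while $n_k|\Delta'|^2$ is bounded in $L^2$ for fixed $L$. Hence $n_k\varepsilon_k^2$ is uniformly integrable. Also $\varrho^2\le C(|\Delta'|^4+|\Delta''|^2)$, so $n_k\mathbb E\varrho^2\to0$. Thus
$$n_k\mathbb E(q''(\lambda_k)\varepsilon_k)^2=\mathbb E\sigma^2(\lambda_k)+o(1),$$
which tends to $\sigma^2(\lambda_*)$ by Theorem 1(ii). ∎

## Appendix B. Proof of Proposition 3

Let $X_t$ be the time since the last tagged generation, and let $W_t$ be the workload. Let $\ell_k$ be the number of tagged packets in the system just after $t_k$.

*Step 1: moments.* We use a theorem of Pemantle and Rosenthal [16, Theorem 1]. Suppose that an adapted nonnegative sequence starts at zero, has conditional drift at most $-a<0$ above a level $J$, and has increments whose conditional fourth moments are at most $V$. Then for each $r<3$, its $r$-th moments are bounded by a constant depending only on $a,J,V,r$.

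By (P1) and (P2), the increments $D_i-D_{i-1}$ have bounded conditional fourth moments. The idle time during gap $i$ is at most $(G_i-D_{i-1})^+$, so
$$\mathbb E[D_i-D_{i-1}\mid\mathcal G_{i-1}]\le h-\frac{1-bh}{\lambda_{\max}}+\frac{e^{-\lambda_{\min}D_{i-1}}}{\lambda_{\min}}.$$
By (S), this is bounded above by a negative constant for large $D_{i-1}$. Hence, for every policy and every $p\in(1,3/2)$,
$$\sup_i\mathbb ED_i^{2p}\le C.\tag{13}$$

We have $X_{t_k}\le D_{N_k}$. The quantities $W_{t_k}$ and $\ell_k$ come from arrivals during the sojourn of packet $N_k$. The length of this sojourn is determined when it begins, and the arrivals are dominated by a marked Poisson process of rate $\lambda_{\max}+b$. Therefore
$$\sup_k\mathbb E\,\Xi_k^p\le C,\qquad\Xi_k:=1+X_{t_k}^2+W_{t_k}^2+\ell_k.\tag{14}$$

*Step 2: an additive cost.* Under FCFS, $A_t$ equals $X_t$ plus the sum of $G_i$ over the tagged packets present at time $t$. Put
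$$\mathcal C_t=\int_0^tX_u\,du+\sum_{\alpha_i\le t}G_iD_i .$$
Then $0\le\mathcal C_t-\int_0^tA_u\,du\le A_tW_t$. At $t=t_K$ the upper bound equals $D_{N_K}W_{t_K}$, whose mean is bounded by (13) and (14).

*Step 3: the Poisson equation.* With $\omega=\lambda+b-b\zeta$, define $v_\lambda(x,w)=xU(w)+V(w)$, where
$$U(w)=w+h+\frac{bh}\lambda+\frac{e^{-\omega w}}\omega,\qquad V(w)=\frac{w^2}{2(1-\rho)}-\frac w{\lambda\zeta}-\frac{e^{-\omega w}}{\lambda\omega\zeta}.$$
Note that $U'(0)=V'(0)=0$, so the boundary $w=0$ needs no separate treatment. Using $f(\omega)=\zeta$, direct substitution gives
$$1+\lambda(w+h)-U'(w)-\lambda U(w)+b\big(\mathbb EU(w+H)-U(w)\big)=0,$$
$$U(w)-V'(w)+(\lambda+b)\big(\mathbb EV(w+H)-V(w)\big)=\mathbb E_\lambda[A].$$

At a tagged arrival, the state moves from $(x,w)$ to $(0,w+H)$ and $\mathcal C$ increases by $x(w+H)$. The drift of $\mathcal C_t+v_\lambda(X_t,W_t)$ at rate $\lambda$ is thus $x$ times the first left-hand side plus the second. It equals the constant $\mathbb E_\lambda[A]$.

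We apply Dynkin's formula on $(t_{k-1},t_k]$, in the filtration of the marked arrival processes. This is justified because, for fixed $K$, both $t_K$ and the work arriving by $t_K$ have finite fourth moments, and their sum bounds $X_t+W_t$ on $[0,t_K]$. Write $Y_k=(X_{t_k},W_{t_k})$ and $\tau_k=t_k-t_{k-1}$. Together with Step 2, we obtain
$$R_K=\sum_{k\le K}\mathbb E\big[(q(\lambda_k)-Q_*)\tau_k+v_{\lambda_k}(Y_{k-1})-v_{\lambda_k}(Y_k)\big]+O(1).$$

*Step 4: comparison.* The number of tagged generations in $(t_{k-1},t_k]$ is $n_k+\ell_k-\ell_{k-1}$, and its compensator is $\lambda_k\tau_k$. Hence
$$\mathbb E[(q(\lambda_k)-Q_*)\tau_k]=\mathbb E[\Gamma(\lambda_k)(n_k+\ell_k-\ell_{k-1})].$$
Replacing $v_{\lambda_k}$ by $v_{\lambda_k}-v_{\lambda_*}$ changes the sum by a telescoping term that is $O(1)$. Put $e_k=|\lambda_k-\lambda_*|$. We have $\Gamma(\lambda_k)\le Ce_k$ and $|v_{\lambda_k}-v_{\lambda_*}|\le Ce_k(1+x^2+w^2)$. Therefore
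$$|R_K-\bar R_K|\le C+C\sum_{k\le K}\mathbb E[e_k(\Xi_{k-1}+\Xi_k)].$$

Choose $p\in(1,3/2)$ with $\beta(p-1)>1$, which is possible because $\beta>2$. Let $p'>3$ be its conjugate exponent. For $\eta'>0$, Young's inequality gives
$$e_k\Xi\le\eta'n_ke_k^{p'}+(\eta'n_k)^{-(p-1)}\Xi^p .$$
By Lemma 2, $e_k^{p'}\le Ce_k^2\le C\,\Gamma(\lambda_k)$. The claim follows from (14) and $\sum n_k^{-(p-1)}<\infty$, on taking $\eta'$ small. ∎

## Appendix C. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Condition on $(d,x)$ throughout. With respect to a common dominating measure, the density of $D_i$ is
$$p_b(y)=\sum_{j\ge0}e^{-bx}\frac{(bx)^j}{j!}\,k_j(y),$$
where $k_j$ does not depend on $b$. Given $D_i=y$, the law of $M$ is therefore an exponential family in $\log b$. The score and its first two derivatives in $b$ involve only conditional cumulants of $M$ of order at most three. For $b'$ near $b$ and $j\le2$, this gives
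$$|\partial_{b'}^jS_{b'}|\le C\big(x+\mathbb E_{b'}[(1+M)^3\mid y]\big),$$
and so $\mathbb E_{b'}|\partial_{b'}^jS_{b'}|^8\le C(1+x)^{24}$ by Jensen's inequality.

The ratio $p_b/p_{b'}$ is the conditional expectation, under $b'$, of $(b/b')^Me^{\delta x}$. Hence
$$\mathbb E_{b'}(p_b/p_{b'})^2\le e^{x\delta^2/b'}.\tag{15}$$
For small $r_0$, Cauchy–Schwarz now gives $\mathbb E_b|\partial_{b'}^jS_{b'}|^4\le Ce^{\vartheta x}$ for $j\le2$.

We have $\mathbb E_bS_b=0$. Moreover, $\partial_bS_b=b^{-2}(\operatorname{Var}_b(M\mid y)-\mathbb E_b[M\mid y])$ has mean $-J_b$, by the law of total variance. Taylor's formula with integral remainder yields the three stated bounds.

These bounds and (15) give
$$|J_{b'}-J_b|\le|\mathbb E_{b'}S_{b'}^2-\mathbb E_bS_{b'}^2|+|\mathbb E_b(S_{b'}^2-S_b^2)|\le C|\delta|e^{\vartheta x}.$$
The same argument works with any $\vartheta>0$. By the Pollaczek–Khinchine representation as a geometric sum, the law of $D$ is continuous in total variation as a function of $\lambda+b$. Since $J_b(d,x)\le x/b$, the function $I$ is continuous.

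For $0<x\le d$, the delay equals $d-x+H$ plus a compound Poisson sum. Thus
$$\mathbb E_b[e^{-D_i}S_b]=\partial_b\big(e^{x-d}f(1)\,e^{-bx(1-f(1))}\big)<0,$$
so $J_b(d,x)>0$. Since $\mathbb P(G\le D)>0$, we conclude that $I>0$. ∎

*Proof of Lemma 7.* Let $\varphi(d,x)=J_b(d,x)\mathbf 1\{x\le L\}$, and let $\bar\varphi$ be its stationary mean at rate $\lambda$. By (P1) and $J_b\le x/b$, we can choose $L$ so that replacing $J_b$ by $\varphi$ changes the left-hand side of the lemma by at most $\eta/2$. Write $\varphi_i=\varphi(D_{i-1},G_i)$.

First consider the queue at the constant rate $\lambda$, started from workload $d$. Couple it with a copy started from a stationary delay $D$, using the same arrivals. The two agree once the larger workload has reached zero, which takes mean time $\mathbb E\max\{d,D\}/(1-\rho)$. For $j\ge2$, Chebyshev's inequality gives $\mathbb P(\alpha_{j-1}<(j-1)/(2\lambda))\le C/j$. By Markov's inequality, the law of $(D_{j-1},G_j)$ is then within total variation distance $C(1+d)/j$ of its stationary law.

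Next couple the controlled queue, from time $\alpha_{i-j}$ on, with a constant-rate queue, by thinning a common Poisson process. They differ by time $\alpha_i$ with probability at most $\mathbb E\int_{\alpha_{i-j}}^{\alpha_i}|\Lambda_t-\lambda|\,dt$. Using (13), we get
$$\mathbb E\big|\mathbb E[\varphi_i\mid\mathcal G_{i-j}]-\bar\varphi\big|\le\frac Cj+C\,\mathbb E\int_{\alpha_{i-j}}^{\alpha_i}|\Lambda_t-\lambda|\,dt .$$

The bounded variables $\varphi_i-\mathbb E[\varphi_i\mid\mathcal G_{i-j}]$ are uncorrelated at lags of $j$ or more. Their contribution to the batch average thus has $L^2$ norm at most $C\sqrt{j/n_k}$. Discarding the first $j$ indices of the batch costs at most $Cj/n_k$.

For the remaining indices, the integrals cover each point of $(\alpha_{N_{k-1}},\alpha_{N_k}]$ at most $j$ times. On this interval $\Lambda_t=\lambda_k$, except on an initial piece of length at most $D_{N_{k-1}}$. By (P1) and (13),
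$$\mathbb E\int_{\alpha_{N_{k-1}}}^{\alpha_{N_k}}|\Lambda_t-\lambda|\,dt\le C+\frac{n_k}{\lambda_{\min}}\mathbb E|\lambda_k-\lambda|.$$
Altogether,
$$\mathbb E|\bar J_k-I(b,\lambda)|\le\frac\eta2+C\Big(\frac1j+\sqrt{\frac j{n_k}}+\frac j{n_k}+j\,\mathbb E|\lambda_k-\lambda|\Big).$$
Use $\sqrt{j/n_k}\le1/j+j^2/n_k$ and choose $j$ large. ∎

## References

[1] Y. Inoue, M. Mandjes, and L. Ravner, "Structure-aware online optimization of the Age of Information with unknown system statistics," arXiv:2610.13142, 2026.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[4] H. Tang, Y. Chen, J. Wang, P. Yang, and L. Tassiulas, "Age optimal sampling under unknown delay statistics," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

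[5] X. Chen, Y. Liu, and G. Hong, "An online learning approach to dynamic pricing and capacity sizing in service systems," arXiv:2009.02911.

[6] X. Li, J. Liang, X. Chen, and Z. Zhang, "Convergence and inference of stream SGD, with applications to queueing systems and inventory control," arXiv:2309.09545.

[7] J. H. Venter, "An extension of the Robbins–Monro procedure," *Ann. Math. Statist.*, vol. 38, 1967.

[8] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, pp. 1196–1221, 1979.

[9] A. Godichon-Baggioni and N. Werge, "On adaptive stochastic optimization for streaming data: A Newton's method with O(dN) operations," arXiv:2311.17753.

[10] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[11] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Oper. Res.*, vol. 62, 2014.

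[12] F. Baccelli, B. Kauffmann, and D. Veitch, "Inverse problems in queueing theory and Internet probing," *Queueing Syst.*, vol. 63, 2009.

[13] L. Ravner, O. Boxma, and M. Mandjes, "Estimating the input of a Lévy-driven queue by Poisson sampling of the workload process," *Bernoulli*, vol. 25, 2019.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998, Section 5.7.

[15] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[16] R. Pemantle and J. S. Rosenthal, "Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$," *Stochastic Process. Appl.*, vol. 82, 1999.
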